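# Virtual-node hierarchies: A tight trade-off for netlist wirelength prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural models that predict wirelength before placement need global information about a netlist. DE-HNN obtains it from a two-level hierarchy of virtual nodes built by min-cut partitioning. We ask how accurate a given number of levels can be, and how large the clusters should be. For netlists with $n$ cells and Rent exponent $p\in(1/2,1]$, we show that with a fixed number $h$ of levels, the best worst-case factor for estimating the optimal total wirelength is $\Theta(n^{\gamma})$, where $1/\gamma=2/(2p-1)+2(h-1)$. For arbitrary netlists with $\Theta(n)$ nets this is $\Theta(n^{1/(2h)})$. With two levels, the best cluster size is $\Theta(n^{1/(2p)})$. The upper bound uses only the level at which each net is cut. The lower bound is unconditional, allows an exact partitioner, and holds at any depth and width for networks without node identifiers. The exponent is unchanged by identifiers and randomness when depth and bandwidth are $n^{o(1)}$.

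## 1 Introduction

Placing a large circuit is slow, so designers want to know its wirelength in advance. Local message passing is poorly suited to this task, because the length of a net depends on distant parts of the circuit. A common remedy is a virtual node (VN) joined to every cell. Luo et al. (2024) go further in their model DE-HNN. They split the netlist into balanced clusters with Metis, give each cluster a VN, and join these VNs to a root. They report a gain over a single VN and suggest that larger designs could use more levels.

Such a hierarchy could help in two ways. It provides a channel between distant cells. It also records the solution of a partitioning problem that is closely related to placement. This raises the question of how much accuracy each level provides, and which of the two mechanisms provides it.

**Our work.** We answer this question for the total wirelength of an optimal placement.

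- We give a predictor that reads only the level at which each net is cut, and bound its error for any choice of cluster sizes (Theorem 1). A network that cannot tell which nets are cut may gain nothing from the hierarchy (Proposition 1).
- We show that no network without identifiers beats this predictor by more than a factor $O(h)$, whatever its depth and width (Theorem 2).
- With identifiers, the lower bound weakens by at most a factor $O(wL^2)$, where $w$ is the bandwidth of a VN and $L$ is the depth (Theorem 3). The hard netlists have a unique optimal hierarchy, so tie-breaking cannot help.
- We derive the optimal cluster sizes, and show that polylogarithmic error takes $\Theta(\log n/\log\log n)$ levels (Corollary 1).

In the worst case, then, the partitions account for the whole improvement in the exponent.

**Related work on virtual nodes and wirelength.** Cai et al. (2023) compare a single VN with attention, and Southern et al. (2024) study its effect on oversquashing. Marcoccia (2026) examines how much information a global memory can carry across a cut. Multi-level structures appear in Rampášek and Wolf (2021) and Vonessen et al. (2024). The latter analyze the size, diameter and degrees of the augmented graph. Approximation ratios of graph networks were studied by Sato et al. (2019), and communication lower bounds by Loukas (2020). We know of no earlier bound that ties the accuracy attainable on a layout objective to the number of levels.

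Estimating wirelength from recursive partitions is classical (Landman and Russo, 1971; Donath, 1979; Hagen et al., 1994), and Xie et al. (2021) use partition-derived features to learn net lengths. Theorem 1 builds on Donath's argument, which gives the upper bound for $h=1$. Our main contribution is the matching lower bounds. They combine graph coverings (Angluin, 1980), commutators as AND gates (Barrington, 1989), the discrepancy of inner product (Chor and Goldreich, 1988), and two-party simulation along long paths (Das Sarma et al., 2012). The additional difficulty here is that the network is given optimal partitions of its input, and these must reveal nothing about the answer.

## 2 Modeling wirelength prediction with virtual nodes

**Netlists and wirelength.** A netlist $H=(V,\Sigma)$ is a directed hypergraph on $n$ cells, where $n$ is a power of 4. Each net has a driver and at least one other cell as a sink. A cell may drive several nets. A *placement* is a bijection from $V$ to the $\sqrt n\times\sqrt n$ integer grid. The length of a net is the half-perimeter of its bounding box, and $W(H)$ is the minimum total length over all placements. Note that $W(H)\ge|\Sigma|$. A partition of the cells *cuts* a net if the net meets two or more parts.

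**Rent's rule.** Fix $p\in(1/2,1]$ and $\tau\ge3$. The class $\mathcal R_p$ consists of the netlists with at least $n/2$ nets that have a *Rent order*. This is an ordering of the cells such that, for every power of four $s\le n$, the partition into consecutive groups of $s$ cells cuts at most $\tau n s^{p-1}$ nets. Thus a group has $O(s^p)$ cut nets on average, counting each net once. The class $\mathcal R_1$ contains every netlist with between $n/2$ and $\tau n$ nets.

**Hierarchies.** Fix powers of four $1=s_0<s_1<\dots<s_h=n$ with $s_1\ge256$. A *hierarchy* is a sequence of nested partitions of $V$ whose level-$i$ clusters have $s_i$ cells. Each cluster of level $i\ge1$ has a VN. Its children are the VNs of its subclusters, or its cells if $i=1$. So $h=1$ is a single VN, and $h=2$ is the structure used by DE-HNN. The *level* $\operatorname{lev}(\sigma)$ of a net is the least $i$ such that some level-$i$ cluster contains $\sigma$.

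Hierarchies are built from the top down. We call one *$\alpha$-optimal* if the split of each cluster cuts at most $\alpha$ times as many of the nets inside it as the best split with the same part sizes. *Optimal* means $\alpha=1$. Some such rule is needed, since an unconstrained hierarchy could encode the answer.

**Networks.** The nodes of a network are the cells, nets and VNs. In each round, a node updates its state from its own state and the multisets of its neighbors' states, grouped by role (driver, sink, parent, child, and so on). The update functions are arbitrary. They may depend on the round, the sizes $s_i$, the kind of node, and the level of a VN. One DE-HNN layer takes a constant number of rounds. We consider three kinds of input.

- A *plain* network is deterministic and has constant initial features.
- A *marked* network is deterministic, and each net is given its level.
- A *labelled* network receives arbitrary distinct $O(\log n)$-bit labels on all nodes. It may also use the marks and shared randomness.

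With labels and unlimited messages, the root could collect the entire netlist. We therefore give a labelled network a *bandwidth* $w\ge\log_2 n$. In each round, a VN broadcasts one $w$-bit string to its children. From them it receives only the sum of their messages, taken in a commutative monoid with at most $2^w$ elements. This covers fixed-precision sum and max pooling. Outputs are integers in $[0,2^w)$. States, and messages between cells and nets, remain unrestricted.

**Distortion.** Each net outputs a predicted length, and $\widehat W$ is the sum of the predictions. A network has *distortion* $\Gamma$ on a class of inputs if
$$W(H)\le\widehat W\le\Gamma\,W(H)$$
on each of them. For a randomized network, this must hold with probability at least $2/3$.

## 3 The accuracy of a hierarchy

All our bounds are expressed through the quantity
$$G=\max_{0\le i<h}\ \min\Big\{\sqrt{s_{i+1}/s_i},\ \ s_{i+1}^{\,p-1/2}\Big\}.\tag{1}$$
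The first term is the ratio between the side lengths of clusters at consecutive levels. The second is the cap that Rent's rule puts on the average net length inside the larger cluster. The theorems and the proposition below are proved in the Supplement.

### 3.1 A predictor based on net levels

**Theorem 1.** *On $\mathcal R_p$ with $\alpha$-optimal hierarchies, distortion $O(\alpha hG)$ is attained by a marked network with no message passing. It is also attained, without marks, by a labelled network with $h$ rounds and bandwidth $O(\log n)$. The constants depend only on $p$ and $\tau$.*

Marks or labels cannot be omitted. Two cells whose VNs have equal states cannot tell whether they share a VN.

**Proposition 1.** *Every plain network has distortion $\Omega(\sqrt n)$ on $\mathcal R_1$, for any number of levels and any rule for choosing the hierarchy.*

Predicting $2\sqrt n$ for every net already gives distortion $2\sqrt n$.

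### 3.2 Matching lower bounds

From now on, $c$ denotes a positive absolute constant, which may change between statements.

**Theorem 2.** *Every marked network, of any depth and width, has distortion at least $cG$ on $\mathcal R_p$, however an optimal hierarchy is chosen for each netlist.*

**Theorem 3.** *Every labelled network with $L\ge1$ rounds and bandwidth $w$ has distortion at least $cG/(wL^2)$ on $\mathcal R_p$ with optimal hierarchies. This holds even on connected acyclic netlists that have two cells per net, at most five nets per cell, and exactly one optimal hierarchy.*

Both proofs hide the wirelength between two consecutive levels $i$ and $i+1$. We build the netlist from square grids of $s_i$ cells, joined by bundles of about $\sqrt{s_i}$ nets. The bundles are thin enough that the optimal partition always separates the grids from one another. They are also thick enough to dominate the wirelength when they connect the grids as an expander. For Theorem 3, whether they form an expander depends on the inner product of two bit strings stored far apart.

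**Remark 1.** Theorem 3 still holds if the network receives the persistence features of DE-HNN, or if VNs of the same level are joined whenever their clusters share a net, as in Vonessen et al. (2024). If $s_{h-1}\le n/16$ and disconnected inputs are allowed, it also holds with the first ten Laplacian eigenvectors as features. Here we assume that eigenvectors for a repeated eigenvalue are selected by a rule, possibly random, that depends only on the eigenspace.

### 3.3 Choosing the hierarchy

Put $\theta=2/(2p-1)\ge2$ and $\gamma=1/(\theta+2h-2)$.

**Corollary 1.** *Fix $h$, and use optimal hierarchies with the best cluster sizes on at most $h$ levels. The least distortion on $\mathcal R_p$ is $\Theta(n^\gamma)$ for marked networks. Labelled networks with $wL=n^{o(1)}$ attain $O(n^\gamma)$ and cannot beat $n^{\gamma-o(1)}$.*

*If $h$ may grow, then $\Theta(\log n/\log\log n)$ levels are necessary and sufficient for polylogarithmic distortion. This holds for marked networks, and for labelled networks with polylogarithmic $w$ and $L$.*

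*Proof.* By (1), $s_{i+1}\le\max\{G^2s_i,G^\theta\}$ for every $i$. Induction gives $s_i\le G^{\theta+2i-2}$ for $i\ge1$, so $G\ge n^\gamma$.

Conversely, let $g$ be the least power of two that is at least $\max\{16,n^\gamma\}$. Let $s_1$ be the least power of four that is at least $g^\theta$, put $s_{i+1}=g^2s_i$, and truncate the sequence at $n$. This uses at most $h$ levels and gives $G\le2g=O(n^\gamma)$. All the claims now follow from Theorems 1–3. ∎

| Rent exponent | Single VN | Two levels | Three levels | Best $s_1$ for two levels |
|---|---|---|---|---|
| $2/3$ | $n^{1/6}$ | $n^{1/8}$ | $n^{1/10}$ | $n^{3/4}$ |
| $3/4$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/8}$ | $n^{2/3}$ |
| $1$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/2}$ |

*Table 1: Optimal distortion and cluster size, up to constants.*

For two levels, (1) shows that the optimal order is attained exactly when $s_1=\Theta(n^{1/(2p)})$. If the cluster size stays bounded as designs grow, the distortion has the same order as with a single VN.

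## 4 Conclusion

We determined the worst-case accuracy of wirelength prediction for every fixed number of VN levels, together with the cluster sizes that attain it. The results suggest giving each net its level as a feature, and letting the clusters grow with the design.

Our bounds are asymptotic. They concern the total length in an optimal placement, and do not measure per-net error against a particular placer on benchmarks. We leave open whether the factor $h$ in Theorem 1 is needed, and what the exact dependence on $w$ and $L$ is in Theorem 3.

# Supplement

## A More Background

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. We use four known facts.

**Hilbert order.** The points of a square grid whose side is a power of two can be ordered so that any $4^t$ consecutive points lie in a box of half-perimeter at most $3\cdot2^t$. In this order, the aligned runs of $4^t$ points fill aligned squares.

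**Spreading.** Any $N\ge2$ distinct lattice points have total distance at least $cN^{3/2}$ from any point of the plane.

**Expanders.** For every even $M$ there are three perfect matchings of an $M$-element set $U$ whose union, as a multigraph, has second adjacency eigenvalue at most $2\sqrt2$ (Marcus et al., 2018). We regard them as involutions $g_1,g_2,g_3$ of $U$. With $\eta=3-2\sqrt2$, every $X\subseteq U$ then has at least $\eta|X||U\setminus X|/M$ boundary edges. Integrating this over the threshold cuts of each coordinate gives, for any points $z_u\in\mathbb R^2$ with mean $\bar z$,
$$\sum_{u}\sum_{j=1}^3\|z_u-z_{g_ju}\|\ \ge\ \frac{\eta}{M}\sum_{u,v}\|z_u-z_v\|\ \ge\ \eta\sum_u\|z_u-\bar z\|.\tag{2}$$

**Lindsey's lemma.** For all $X,Y\subseteq\mathbb F_2^k$, we have $\big|\sum_{x\in X,y\in Y}(-1)^{\langle x,y\rangle}\big|\le2^{3k/2}$ (see Chor and Goldreich, 1988).

## B Theoretical Analysis

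### B.1 Preliminaries

The first lemma uses a randomly shifted quadtree, as in Arora (1998). The second is a variant of grid isoperimetry (Bollobás and Leader, 1991). The third is the standard discrepancy bound.

**Lemma 1.** *Suppose the cells of a netlist lie at distinct lattice points, with total net length $W'$. If a power of four $s$ divides the number of cells, then some partition into parts of exactly $s$ cells cuts at most $5W'/\sqrt s$ nets.*

*Proof.* Write $s=4^J$. Take nested tilings of the plane by squares of sides $1,2,\dots,2^J$, with a common uniformly random integer shift. Order the cells so that those in each square are consecutive. Close the order into a cycle, and split it into arcs of $s$ cells at a uniformly random offset.

The tiling of side $2^t$ cuts a net of length $\ell$ with probability at most $\ell/2^t$. If a net lies inside a square of side $2^t$, the arcs cut it with probability at most $4^t/s$. Considering the smallest square that contains the net, if there is one, we see that the arcs cut it with probability at most
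$$\frac{\ell}{2^J}+\sum_{t=1}^J\frac{\ell}{2^{t-1}}\cdot\frac{4^t}{s}\le\frac{5\ell}{\sqrt s}.$$
Summing over the nets proves the lemma. ∎

**Lemma 2.** *In the $r\times r$ grid graph, let $P$ be a set of fewer than $r$ diagonal vertices, and let $T$ be a vertex set with $0<|T|\le r^2/2$. Then its edge boundary satisfies $|\partial T|>|T\cap P|$ and $|\partial T|\ge\sqrt{|T|}$.*

*Proof.* Let $T$ meet $\rho$ rows and $\chi$ columns. If it contains no full row or column, then $|\partial T|\ge\rho+\chi\ge2\sqrt{|T|}$. Since $\rho\ge|T\cap P|$ and $\chi\ge1$, both claims follow.

In the remaining cases it suffices to show $|\partial T|\ge r$. If $T$ contains a full row but no full column, every column has a boundary edge. The transposed case is the same. If $T$ contains both, its complement contains neither, and the first estimate applied to the complement gives $|\partial T|\ge\sqrt2\,r$. ∎

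**Lemma 3.** *Let $\mu_e$ be uniform on the pairs $x,y\in\mathbb F_2^k$ with $\langle x,y\rangle=e$. If a bit $\phi(x,y)$ is determined by the transcript of a deterministic two-party protocol of $d$ bits, then $|\mathbb E_{\mu_0}\phi-\mathbb E_{\mu_1}\phi|\le2^{d+2-k/2}$.*

*Proof.* The support of $\mu_e$ has size $N_e=2^{2k-1}+(-1)^e2^{k-1}$. Let $Z_e$ count its pairs with $\phi=1$. The set $\{\phi=1\}$ is a disjoint union of at most $2^d$ rectangles, so Lindsey's lemma gives $|Z_0-Z_1|\le2^{d+3k/2}$. Hence
$$\Big|\frac{Z_0}{N_0}-\frac{Z_1}{N_1}\Big|\le\frac{|Z_0-Z_1|}{N_0}+\frac{N_0-N_1}{N_0}\le2^{d+1-k/2}+2^{1-k}\le 2^{d+2-k/2}.\qquad∎$$

### B.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Let $j$ be the largest index with $s_j^{p-1/2}\le G$. It exists because $s_0=1$. By (1),
$$\sqrt{s_{i+1}/s_i}\le G\qquad(j\le i<h).\tag{3}$$

Order the cells so that every cluster of level at least $j$ is consecutive, and use a Rent order inside each level-$j$ cluster. Place the cells along the Hilbert order. A net of level $i>j$ then has length at most $3\sqrt{s_i}$.

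Now write $s_j=4^J$ and consider a net of level at most $j$. Let $t\ge1$ be the least index for which it lies inside one Rent group of size $4^t$, capped at $J$. The net lies within $4^t$ consecutive positions, and the Rent groups of size $4^{t-1}$ cut it. These nets therefore have total length at most
$$\sum_{t=1}^J3\cdot2^t\cdot\tau n\,4^{(t-1)(p-1)}\le C_0\,n\,s_j^{p-1/2}\le C_0nG,$$
where $C_0$ depends only on $p$ and $\tau$.

Let each net output
$$\widehat\ell(\sigma)=\lceil2C_0G\rceil+3\sqrt{s_{\operatorname{lev}(\sigma)}}\cdot\mathbf 1[\operatorname{lev}(\sigma)>j].$$
Since $|\Sigma|\ge n/2$, the placement above shows that $\widehat W\ge W(H)$.

For the other direction, fix an optimal placement and apply Lemma 1 to the nets inside each level-$(i+1)$ cluster. These sets of nets are disjoint. By $\alpha$-optimality, at most $5\alpha W(H)/\sqrt{s_i}$ nets have level $i+1$. Using (3) and $|\Sigma|\le W(H)$, we get
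$$\widehat W\le(2C_0+1+15\alpha h)\,G\,W(H).$$

A marked network computes $\widehat\ell$ directly. A labelled network passes the VN labels down the hierarchy, one step per round. After $h-1$ rounds, every cell knows the labels of its ancestors below the root. In one more round, each net compares these labels and learns its level. ∎

The last comparison fits the net update of DE-HNN. The driver's label $u$ equals all the sink labels $u_v$ exactly when $\sum_v(u_v-u)^2=0$. This is determined by $u$ and $\sum_v(1,u_v,u_v^2)$.

*Proof of Proposition 1.* Take three perfect matchings $g_1,g_2,g_3$ of the cells, and form the $3n$ nets $(u,\{g_ju\})$. Choose any hierarchy. By induction on rounds, all cells share one state, all nets share one state, and all VNs of a given level share one state. These states depend on neither the matchings nor the hierarchy. Three equal matchings give $W=3n$. Expander matchings give $W\ge cn^{3/2}$, by (2) and spreading. ∎

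### B.3 The hard netlists

**Parameters.** Let $\lambda_0\ge2$ be a parameter, and let $i$ attain the maximum in (1). Put
$$a=r^2=\max\{s_i,256\},\qquad b=s_{i+1},\qquad q=r/8.$$
Thus $a=s_i$ unless $i=0$. Let $\lambda$ be the least integer that is at least $\max\{\lambda_0,b^{1-p}/r\}$ and for which $\beta=3\lambda-2$ is a power of four. The admissible values $1,2,6,22,\dots$ grow by factors less than 4, so
$$R:=\frac{\sqrt{b/a}}{\lambda}\ \ge\ \frac14\min\Big\{\frac{\sqrt{b/a}}{\lambda_0},\ b^{p-1/2}\Big\}\ \ge\ \frac{G}{64\lambda_0}.\tag{4}$$
We will prove lower bounds of the form $cR$. Distortion is always at least 1, so we may assume $R\ge4$. Then $b/a\ge16\lambda^2\ge4\beta$, and $M=b/(2a\beta)$ is an even integer. Fix an expander $(U,g_1,g_2,g_3)$ with $|U|=M$, and let $\Omega=U\times\{0,1\}$.

**Blocks.** A *block* is an $r\times r$ grid of cells. Each grid edge is a two-cell net, directed toward the larger coordinate sum. The first $6q+2<r$ diagonal cells are its *ports*, numbered in order.

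A *bundle of type* $j\in\{1,2,3\}$ from block $B$ to block $B'$ consists of $q$ nets. For $1\le t\le q$, one of them runs from port $(j-1)q+t$ of $B$ to port $(j+2)q+t$ of $B'$. A *link* is one net from port $6q+1$ of $B$ to port $6q+2$ of $B'$. Bundle nets and links are called *external*.

**Modules.** The *base graph* consists of three directed cycles of length $\lambda$ that share a single vertex $o$. It has $\beta$ vertices. Assign a permutation of $\Omega$ to each of its edges.

The resulting *module* has a block $(v,\xi)$ for each base vertex $v$ and each $\xi\in\Omega$, so it has $b$ cells. If the edge $v\to v'$ of cycle $j$ carries the permutation $\pi$, we add a type-$j$ bundle from $(v,\xi)$ to $(v',\pi\xi)$ for every $\xi$.

The blocks $(o,\xi)$ are the *hubs*. Following cycle $j$ from hub $\xi$ traces a *strand* of $\lambda$ bundles. It ends at hub $\Pi_j\xi$, where $\Pi_j$ is the product of the permutations along that cycle. The module is *trivial* if every $\Pi_j$ is the identity. It is *expanding* if $\Pi_j(u,e)=(g_ju,e)$ for every $j$.

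**Instances.** An *unlinked instance* is a disjoint union of $n/b$ modules, whose permutations may differ. A *linked instance* also has a path of links through all the hubs, module after module, in a fixed order.

Each port lies in at most one external net, so each cell lies in at most five nets. The coordinate sum increases along every net, so all instances are acyclic. Linked instances are connected.

**Lemma 4.** *Every instance belongs to $\mathcal R_p$.*

*Proof.* There are more than $n/2$ grid nets. List the modules in order. Inside a module, list the hubs in their fixed order, and then the interior blocks of each strand consecutively. Inside a block, use the Hilbert order.

For $s\le a$, the groups are aligned squares. They cut at most $2n/\sqrt s$ grid nets, and there are at most $n/(2r)\le n/\sqrt s$ external nets.

For $s>a$, only external nets are cut. They are of three kinds.

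- The first and last bundles of the $3n/(a\beta)$ strands contain at most $n/(r\lambda)\le nb^{p-1}$ nets. These can be cut only if $s<b$, and then $nb^{p-1}\le ns^{p-1}$.
- At most $n/s$ links between modules are cut.
- Every other external net joins consecutive blocks. At most $qn/s\le n/\sqrt s$ of these are cut.

In both ranges, at most $3ns^{p-1}$ nets are cut. ∎

**Lemma 5.** *If all modules are trivial, then $W\le9n$. If all are expanding, then $W\ge c_1Rn$ for an absolute constant $c_1>0$.*

*Proof.* In a trivial module, each hub and its three strands form a copy of the base graph. List these copies in the order of their hubs. Inside each copy, list the blocks by distance from the hub. At most six blocks have any given distance, so a bundle joins blocks at most 11 positions apart. A link joins blocks $\beta$ positions apart.

Place the blocks in this order along a snake of $r\times r$ tiles. The grid nets cost at most $2n$. The bundle nets cost at most $13r\cdot n/(2r)$, and the links at most $(\beta+2)r\cdot n/(a\beta)$. The total is at most $9n$.

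Now consider an expanding module and any placement $f$. Fix $e\in\{0,1\}$. Let $K$ consist of the hubs $U\times\{e\}$ and their strands, so that $K$ has $b/2$ cells. Let $W_K$ be the total length of its grid and bundle nets. For a block $B$, let $z_B$ be the centroid of its cells and $W_B$ the total length of its grid nets.

Join a cell $v\in B$ to any other cell of $B$ by moving first along a row and then along a column. Averaging over the other cell gives
$$\|f(v)-z_B\|\le\operatorname{row}(v)+\operatorname{col}(B)/r.$$
Here $\operatorname{row}(v)$ is the total length of the nets in the row of $v$, and $\operatorname{col}(B)$ is that of all column nets of $B$. The ports lie in distinct rows, so
$$\sum_{v\text{ a port of }B}\|f(v)-z_B\|\le W_B,\qquad\sum_{v\in B}\|f(v)-z_B\|\le rW_B.\tag{5}$$

For a strand $S$, let $\Lambda(S)$ be the sum of $\|z_B-z_{B'}\|$ over its bundles $B\to B'$. Apply the triangle inequality to each bundle net, and use the first part of (5). This gives
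$$q\sum_{S\text{ in }K}\Lambda(S)\le W_K.$$

Write $z_u$ for the centroid of hub $(u,e)$, and $\bar z$ for the mean of these points. The strands join $z_u$ to $z_{g_ju}$, so (2) yields $\sum_u\|z_u-\bar z\|\le W_K/(\eta q)$.

Every block of $K$ is among the first $\lambda$ blocks of some strand $S$. Its centroid is within $\Lambda(S)$ of the centroid of that strand's starting hub. Three strands start at each hub, so
$$\sum_{B\text{ in }K}\|z_B-\bar z\|\le\lambda\,(3/\eta+1)\,W_K/q.$$
Combining this with spreading and the second part of (5), we obtain
$$c\,(b/2)^{3/2}\le\sum_{v\in K}\|f(v)-\bar z\|\le rW_K+r^2\lambda(3/\eta+1)\frac{W_K}{q}\le150\,\lambda r\,W_K.$$
Thus $W_K\ge cbR$. There are $2n/b$ disjoint sets $K$, which proves the claim. ∎

The next lemma shows that optimal partitions do not depend on the permutations.

**Lemma 6.** *Consider an optimal hierarchy of an instance.*

*(a) If the instance is linked, then for each $l>i$ the level-$l$ clusters are the consecutive runs of $s_l/b$ modules.*

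*(b) If $i\ge1$ and a level-$(i+1)$ cluster is a union of blocks, then its children are those blocks. The lower clusters inside each block are its aligned squares.*

*Proof.* (a) We descend from the root. Suppose a cluster is a run of modules, to be split into $t$ parts of size $s_l\ge b$. The cluster is connected, so every such split cuts at least $t-1$ nets. Splitting it into runs cuts exactly $t-1$.

Contracting the parts of an optimal split therefore gives a tree. Every cut net is then a bridge whose two sides have sizes divisible by $s_l$. Grid nets are not bridges. Bundle nets are not bridges either, because $q\ge2$. If a link inside a module is a bridge, one side consists of whole modules and a nonempty proper part of that module, so its size is not divisible by $b$. This leaves only the $t-1$ links between runs.

(b) We count only nets inside the cluster. Let $\deg B<r$ be the number of external nets at block $B$. For a set $S$ of $a$ cells, let $\partial S$ be the set of nets with exactly one end in $S$.

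If $S$ contains at most half of every block, Lemma 2 gives
$$|\partial S|\ge\sum_B\sqrt{|S\cap B|}\ge\sqrt a=r.$$
This exceeds the degree of every block.

Otherwise, $S$ contains more than half of exactly one block $B$. An external net at $B$ that is not in $\partial S$ has either a port in $B\setminus S$, or a port in $S\cap B'$ for another block $B'$. Each of the sets $B\setminus S$ and $S\cap B'$ fills at most half of its block. By Lemma 2, each nonempty one has more boundary grid nets than ports, and these grid nets belong to $\partial S$. Hence $|\partial S|\ge\deg B$, with equality only if $S=B$.

Now take a partition into parts of $a$ cells. Match each part to its majority block, if it has one. Distinct parts receive distinct blocks. Match the remaining parts to the remaining blocks arbitrarily. The two estimates give $\sum_S|\partial S|\ge\sum_B\deg B$, with equality only for the partition into blocks. The left side is twice the number of cut nets, so that partition is the unique optimum.

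Finally, a set of $t^2$ grid cells meeting $\rho$ rows and $\chi$ columns spans at most $2t^2-\rho-\chi\le2t^2-2t$ grid nets. Equality holds only for a $t\times t$ square. A square grid whose side is divisible by $t$ has exactly one tiling by such squares, so this tiling is its unique optimal split. We apply this at each lower level. ∎

### B.4 Proof of Theorem 2

Take $\lambda_0=2$. Let $H_0$ be an unlinked instance with all modules trivial, and $H_1$ one with all modules expanding. Give each of them any optimal hierarchy.

In each instance, all components have the same size, and this size divides $b$. At every level above $i$ there is thus a split that cuts no net, so those clusters are unions of components. A component has equally many blocks over each base vertex. Hence every level-$(i+1)$ cluster has exactly $2M$ blocks over each base vertex. Lemma 6(b) determines the lower levels.

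Assign types to the nodes as follows.

- For a cell, a grid net, or a VN of level at most $i$, record its base vertex and the position, edge or square it occupies in its block.
- For a bundle net, record its base edge and its index in the bundle.
- For a higher VN, record its level.

The type of a net determines its mark. The type of any node determines the multiset of its neighbors' types in each role, in the same way in $H_0$ and $H_1$. By induction on rounds, the state of a node depends only on its type. Both instances have equally many nets of each type, so they receive the same estimate $\widehat W$.

By Lemmas 4 and 5, distortion $\Gamma$ requires $c_1Rn\le\widehat W\le9\Gamma n$. The theorem follows from (4). ∎

### B.5 Proof of Theorem 3

Put $k=20wL$, $D=2L+2$ and $\lambda_0=4kD\le320wL^2$. We use linked instances. By Lemma 6, they all have the same unique optimal hierarchy.

Identify each net by its driver and by whether it is a row net, a column net or an external net. The set of nodes and the marks are then independent of the permutations. Fix one labelling of these nodes.

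**Encoding an inner product.** Define involutions of $\Omega$ by
$$A_j(u,e)=(g_j^{\,e}u,\ e),\qquad F(u,e)=(u,\ 1-e).$$
For bits $x_t,y_t$, applying $A_j^{x_t},F^{y_t},A_j^{x_t},F^{y_t}$ in turn sends $(u,e)$ to $(g_j^{x_ty_t}u,e)$.

Given $x,y\in\mathbb F_2^k$, number the edges of cycle $j$ from $0$, starting at $o$. For $t=1,\dots,k$, put these four permutations on the edges numbered
$$(4t-4)D,\quad(4t-3)D,\quad(4t-2)D,\quad(4t-1)D.$$
Call the first and third *$x$-edges*, and the other two *$y$-edges*. All remaining edges carry the identity.

The resulting module is trivial if $\langle x,y\rangle=0$ and expanding if $\langle x,y\rangle=1$. Every endpoint of a $y$-edge is at undirected distance at least $2L+1$ from $o$ and from every endpoint of an $x$-edge.

**Simulating the network.** Fix the network's randomness and all modules but one. Let Alice hold the string $x$ of the remaining module, and let Bob hold $y$. Let $\omega$ be the level-$(i+1)$ VN above that module. We show that they can decide whether $\widehat W$ exceeds a given threshold using at most $6wL$ bits.

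Each cell of the module, and each of its VNs of level at most $i$, lies over a base vertex. Each net driven from the module is assigned the base vertex of its driver. For these nodes, let $\delta$ be the distance from their base vertex to the nearest endpoint of a $y$-edge, capped at $2L+1$. For all other nodes, put $\delta=2L+1$. Then:

1. Except along edges between $\omega$ and its children, $\delta$ differs by at most 1 between neighbors.
2. The neighbor list of a node depends on $y$ only if $\delta=0$, and on $x$ only if $\delta=2L+1$.

The players maintain the following invariant. After round $\ell\le L$, Alice knows the states of all nodes with $\delta>\ell$, and Bob knows those with $\delta\le2L-\ell$. This holds for $\ell=0$, because the initial states depend on neither string.

In round $\ell+1\le L$, Alice sends Bob the broadcast of $\omega$. Bob sends Alice the sum of the messages to $\omega$ from its children with $\delta\le L$. Alice knows the states of the other children, so she can complete the sum and update $\omega$. By properties 1 and 2, all the other required updates need no communication.

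After round $L$, Bob sends the sum of the outputs of the nets with $\delta\le L$. There are at most $3n$ nets, so this takes at most $3w$ bits. Alice knows the other outputs and announces the answer. The total is at most $2wL+3w+1\le6wL$ bits.

**Changing one module at a time.** Suppose the network has distortion $\Gamma<c_1R/9$. For $0\le\nu\le n/b$, build a random instance by drawing the pairs $(x,y)$ of the first $\nu$ modules from $\mu_1$, and the rest from $\mu_0$, independently. Let $P_\nu$ be the probability that $\widehat W>9\Gamma n$.

Lemmas 4 and 5 give $P_0\le1/3$ and $P_{n/b}\ge2/3$. On the other hand, condition on the network's randomness and on all modules except the $\nu$-th. The simulation and Lemma 3 then give
$$|P_\nu-P_{\nu-1}|\le2^{6wL+2-10wL}\le4n^{-4}.$$
Summing over $\nu$ yields $1/3\le4n^{-3}$, a contradiction. Hence $\Gamma\ge c_1R/9$, and the theorem follows from (4). ∎

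### B.6 Proof of Remark 1

The persistence features are functions of neighborhoods of constant radius. Messages between cells and nets are unrestricted, so a labelled network can compute them in a constant number of extra rounds.

Edges between VNs of the same level whose clusters share a net preserve properties 1 and 2. The simulation is therefore unchanged.

For the eigenvectors, suppose $s_{h-1}\le n/16$. If $i<h-1$, delete the links between level-$(h-1)$ clusters. These clusters become the components, so they still form the unique optimal top split. If $i=h-1$, use modules of size $b=n/16$ and delete the links between modules. In that case $\omega$ is the root, and (4) changes by a constant factor.

In both cases there are at least 16 components, and neither the components nor the degrees depend on the permutations. The kernel of the Laplacian, normalized or not, is thus one fixed space of dimension at least 16. The first ten eigenvectors lie in it. They are independent of all the strings $x$ and $y$, and the proof of Theorem 3 applies as written. ∎
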